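# A Distribution-Free Law of Robustness for Compressible Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that rely on few neurons are observed to be sensitive to input perturbations. The theory behind this observation consists mainly of upper bounds on the Lipschitz constant, and of lower bounds that need isoperimetric inputs to be sharp. We prove lower bounds on the global Lipschitz constant of ReLU networks with one hidden layer that need no input distribution and no bound on the weights. For any $n$ inputs in the unit ball, in any dimension, a network with $k$ neurons that fits independent noisy labels a fixed amount below the noise level has, with high probability, Lipschitz constant $\Omega(\sqrt{n/k}/\log^2 n)$. The bound extends to networks of any width whose path norm outside the $k$ leading neurons is small. It is attained up to the logarithm, and it fails with three hidden layers. The proof shows that an $O(1)$-Lipschitz network has a nearly unbiased sketch of polylogarithmic variance that uses $O(\log n)$ nats per neuron, however many weights each neuron has. For bias-free networks we also prove a bound without label noise. It gives an explicit task on which a bounded Lipschitz constant requires nearly quadratically more neurons than an exact fit.

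## 1 Introduction

Removing neurons is a common way to make a network cheaper, and it is natural to ask what this costs in robustness. Barsbey et al. (2026) show experimentally that concentrating the weights on few neurons makes networks more vulnerable. They support this with an upper bound on the global Lipschitz constant that separates a compressibility term from a scale term, and they conclude that the tension is fundamental. An upper bound cannot establish that conclusion. It does not show that any network is sensitive, or that a better compression method could not avoid the problem.

Lower bounds of the required kind are called laws of robustness. Bubeck et al. (2021) conjectured that a two-layer network with $k$ neurons that fits $n$ generic random labels has Lipschitz constant $\Omega(\sqrt{n/k})$. Up to logarithms, Bubeck and Sellke (2021) proved this for polynomially bounded weights, and Shmalo (2026) removed the weight bound for piecewise-linear activations.

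These proofs rely on concentration of Lipschitz functions under the input distribution, which generally fails for one-hot encodings and for data with many clusters. For arbitrary inputs, the known bound is of order $\sqrt{n/p}$, where $p\approx kd$ is the number of parameters and $d$ is the input dimension (Wu et al., 2023). That bound is at most a constant once there are as many parameters as labels.

We show that for ReLU networks with one hidden layer, and for the global Lipschitz constant, the law follows from the architecture alone. Our contributions are:

1. A **distribution-free law of robustness**. The bound $\sqrt{n/k}$ for noisy labels holds, up to a factor $\log^2 n$, for all inputs in the unit ball and all weights and biases. It also covers approximately compressible networks (Corollary 3.4).
2. **Lower bounds without label noise**. One has the compressibility-times-scale form of Barsbey et al. and applies to neurons with separated directions. The other applies to every bias-free network on every task (Theorem 3.1).
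3. A **dimension-free compression theorem** whose hypothesis is the true Lipschitz constant (Theorem 3.2).
4. **Examples marking the limits of the law**. The rate is attained, an explicit task shows a nearly quadratic cost of robustness, and three hidden layers remove that cost (Section 4).

## 2 Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\mathbb B$ for the unit ball of $\mathbb R^d$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Neural networks.** Unless stated otherwise, a *network* is a function
$$f(x)=c_0+\sum_{j=1}^h c_j\,\phi(\langle u_j,x\rangle+\theta_j),\qquad \phi(z)=\max(z,0),$$
with arbitrary width $h$ and arbitrary real parameters. It is *bias-free* if $c_0$ and all $\theta_j$ vanish. With several classes, $f$ can be a difference of two logits.

**Lipschitz continuity.** $\mathrm{Lip}(f)$ is the smallest $\ell_2$ Lipschitz constant of $f$ on all of $\mathbb R^d$. For bias-free networks, the model analyzed by Barsbey et al., it equals the Lipschitz constant on $\mathbb B$.

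**Compressibility.** We apply the compressibility notion of Barsbey et al. to the neuron strengths $\nu_j=|c_j|\,\|u_j\|$. Their sum $\|\nu\|_1$ is the path norm.

**Definition 2.1.** Let $\tau_k$ be the sum of all but the $k$ largest $\nu_j$. The network is *$(1,k,\epsilon)$-compressible* if $\tau_k\le\epsilon\|\nu\|_1$. We set
$$\Lambda_k(f)=\mathrm{Lip}(f)+\tau_k/\sqrt k .$$

A network with at most $k$ neurons has $\tau_k=0$, so $\Lambda_k(f)=\mathrm{Lip}(f)$.

## 3 Lower bounds on the Lipschitz constant

**Motivating hypothesis.** Neurons with very different directions switch on and off in different places. Their contributions to the gradient should therefore add in quadrature, giving $\mathrm{Lip}(f)\gtrsim\|\nu\|\ge\|\nu\|_1/\sqrt k$ for $k$ neurons. The obstacle is that nearby neurons can cancel, at many angular scales at once. We arrange the neurons in a random tree and show that, at every level, the Lipschitz constant controls the sum of the squared net weights of the cells.

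**Theorem 3.1.** *Let $f$ be a network and $k\ge1$.*

**(a) Compressibility and scale.** *Suppose $f$ is $(1,k,\epsilon)$-compressible. Suppose also that the unit directions $\hat u_j$ of the neurons with $\nu_j>0$ satisfy $\|\hat u_j\pm\hat u_{j'}\|\ge\alpha$ for $j\ne j'$, where $0<\alpha\le1$. Then*
$$\mathrm{Lip}(f)\ \ge\ \Big(\frac{c\,\alpha}{\log 2k}-\epsilon\Big)\frac{\|\nu\|_1}{\sqrt k}.$$

**(b) Arbitrary tasks.** *Suppose $f$ is bias-free; no separation is assumed. Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$ with $\mathbb E\|YX\|<\infty$, and let $\Gamma=\sup_w\|\mathbb E[YX\mathbf 1\{\langle w,X\rangle>0\}]\|$. Then*
$$\mathbb E[Yf(X)]\ \le\ C\,\Gamma\sqrt k\,\log(2k)\,\Lambda_k(f).$$

When $|c_j|=\|u_j\|$, the path norm is the squared Frobenius norm of the hidden layer. Part (a) then forces sensitivity to grow as a fixed Frobenius norm is concentrated on fewer separated neurons. Some separation is needed there, because duplicate neurons can cancel. In part (b), $\Gamma$ is the largest gradient signal that the task gives to a single neuron.

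Part (b) does not give the sharp law for noisy labels, since $\Gamma$ can then be of order $\sqrt{d/n}$. To remove the dimension, we bound the information that a Lipschitz network contains.

**Theorem 3.2.** *For all $d\geq1$, $n\ge2$ and $1\le k\le n$, there is a probability distribution $\Pi$ on functions $H:\mathbb B\to\mathbb R$ with the following property. For every network with $\Lambda_k(f)\le\frac12$, there are a vector $v$ with $\|v\|\le2$ and a distribution $Q$ with $\mathrm{KL}(Q\|\Pi)\le Ck\log n$ such that, for all $x\in\mathbb B$,*
$$\big|\mathbb E_Q H(x)-\big(f(x)-f(0)-\langle v,x\rangle\big)\big|\le \frac Cn,\qquad \mathbb E_Q H(x)^2\le C\log^3 n .$$

The $k$ leading neurons have $kd$ weights, but the information cost does not involve $d$. This limits how well the network can correlate with noise.

**Theorem 3.3.** *Let $n\ge2$, $0<\eta<1$, and let $x_1,\dots,x_n\in\mathbb B$ be arbitrary. Let $\zeta_1,\dots,\zeta_n$ be independent and centered, each with values in an interval of length $2$. With probability at least $1-\eta$, every network $f$ and every $1\le k\le n$ satisfy*
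$$\frac1n\sum_{i=1}^n\zeta_i\big(f(x_i)-f(0)\big)\ \le\ C\,\Lambda_k(f)\,\log^2 n\,\sqrt{\frac{k+\log(2/\eta)}{n}} .$$

For random signs $\zeta_i$, this is a dimension-free Rademacher bound in terms of the true Lipschitz constant. It implies our main result.

**Corollary 3.4 (Distribution-free law of robustness).** *Let $x_1,\dots,x_n\in\mathbb B$ be arbitrary. Let $y_i\in[-1,1]$ be independent labels, and put $\sigma^2=\frac1n\sum_i\mathrm{Var}(y_i)$. Let $\gamma,\eta\in(0,1)$ and $n\ge C\gamma^{-2}\log(2/\eta)$. With probability at least $1-\eta$, every network with $\frac1n\sum_i(f(x_i)-y_i)^2\le\sigma^2-\gamma$ satisfies, for every $1\le k\le n$,*
$$\mathrm{Lip}(f)\ \ge\ \frac{c\,\gamma}{\log^2 n}\sqrt{\frac{n}{k+\log(2/\eta)}}\ -\ \frac{\tau_k}{\sqrt k}.$$

The bound holds for all networks at once. It therefore covers pruning followed by fine-tuning, distillation and adversarial training, provided the resulting network fits below the noise level. Random inputs are handled by conditioning on them. In particular, the $x_i$ may be the features of a frozen encoder, and $f$ a head trained on those features.

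## 4 Examples

**The rate is attained.** Neither term of Corollary 3.4 can be improved by more than a logarithmic factor.

**Proposition 4.1.** *Let $x_1,\dots,x_n$ be orthonormal and $4\le k\le n$. Any labels in $\{\pm1\}$ can be fitted exactly by a bias-free network with at most $k$ neurons, $\mathrm{Lip}(f)\le5\sqrt{n/k}$ and $\|\nu\|_1\le4\sqrt n$.*

Taking $k=n$ shows that a tail of order $\sqrt n$ is compatible with a bounded Lipschitz constant.

**Lookup tables and depth.** Let $D\ge2$ be a power of two. Consider the $n=D^2$ inputs $x_{ab}=(\mathbf e_a,\mathbf e_b)/\sqrt2\in\mathbb R^{2D}$, where $\mathbf e_a$ are the standard basis vectors, with labels $y_{ab}\in\{\pm1\}$.

**Proposition 4.2.**

**(a)** *Every table $(y_{ab})$ is fitted exactly by a bias-free network with $D+1$ neurons.*

**(b)** *If $(y_{ab})$ is a Hadamard matrix, every bias-free network with $k\le n$ neurons and $y_{ab}f(x_{ab})\ge1$ for all $a,b$ has $\mathrm{Lip}(f)\ge cD/(\sqrt k\log^2D)$.*

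**(c)** *For every table, some bias-free network of large width satisfies $\mathrm{Lip}(f)\le C$ and $1\le y_{ab}f(x_{ab})\le3$ for all $a,b$. So does a bias-free ReLU network with three hidden layers and $O(D)$ neurons.*

The Hadamard task thus has a robust wide solution and an exact solution with $D+1$ neurons. A bias-free solution with one hidden layer and bounded Lipschitz constant needs $\Omega(D^2/\log^4D)$ neurons.

Applying (c) to random labels and dividing $f$ by $3$ shows that Corollary 3.4 is false with three hidden layers. That network has $O(D^2)$ parameters, as does a shallow network of width $O(D)$. So parameter counts alone cannot give the corollary.

## 5 Related work

**Laws of robustness.** Bubeck et al. (2021) proved their conjecture with the Lipschitz constant replaced by an upper bound built from spectral norms. Husain and Balle (2021) treat networks with bounded weights. Bubeck and Sellke (2021) cover general parametrized classes under isoperimetry, and Kumar et al. (2024) extend that argument to pruning masks. Peter (2026) considers log-concave inputs. The closest results to ours are those of Wu et al. (2023), for arbitrary inputs, and Shmalo (2026), for arbitrary weights. We use Shmalo's observation that the Lipschitz constant bounds the coefficient of each distinct kink.

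**Compression.** Mussay et al. (2020) and El Cheairi et al. (2025) give accuracy guarantees for pruning, and Arora et al. (2018) derive generalization bounds from compression. Our proof borrows several ideas:

- Unbiased sketches of small variance come from the approximate description length of Daniely and Granot (2019), who work under weight-norm bounds.
- Random hyperplane hashing, and the use of random trees to bound transport costs, appear in Charikar (2002).
- Indyk and Wagner (2017) encode point sets by displacements along a tree.
- We use Maurey's sampling argument (see Barron, 1993) and the PAC-Bayesian change of measure (Catoni, 2007).

**Comparison to previous research.** For arbitrary inputs and the global Lipschitz constant, Corollary 3.4 improves the bound of Wu et al. by a factor $\sqrt d$ up to logarithms, for this architecture. For inputs uniform on the sphere, Shmalo's theorem remains stronger: it loses a smaller logarithmic factor and measures the Lipschitz constant on the sphere only. Our main new ingredient is Lemma A.4, which controls cancellation between neurons at every angular scale and around every input.

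## 6 Conclusion and future work

For ReLU networks with one hidden layer, neuron compression has a cost in the global Lipschitz constant that no training method can avoid. This holds on every bounded input set when noisy labels are fitted. For bias-free networks it also holds on explicit noise-free tasks.

**Future work.** A large Lipschitz constant need not produce an adversarial example at a data point, and we do not claim one. For networks with biases, we do not know whether the law holds with the Lipschitz constant restricted to $\mathbb B$. Smooth activations, two hidden layers and the removal of the logarithms are also left open. Proposition 4.2 suggests that trading width for depth deserves study as a method of robust compression.

## References

- S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
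- M. Barsbey, A. H. Ribeiro, U. Şimşekli, T. Birdal. On the interaction of compressibility and adversarial robustness. ICLR, 2026. arXiv:2507.17725.
- S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. COLT, 2021.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.
- A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.
- H. El Cheairi, D. Gamarnik, R. Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288, 2025.
- H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge, 1996.
- H. Husain, B. Balle. A law of robustness for weight-bounded neural networks. arXiv:2102.08093, 2021.
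- P. Indyk, T. Wagner. Near-optimal (Euclidean) metric compression. SODA, 2017.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.
- T. Kumar, K. Luo, M. Sellke. No free prune: information-theoretic barriers to pruning at initialization. ICML, 2024.
- B. Mussay, M. Osadchy, V. Braverman, S. Zhou, D. Feldman. Data-independent neural pruning via coresets. ICLR, 2020.
- T. J. Peter. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026.
- Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
- Y. Wu, H. Huang, H. Zhang. A law of robustness beyond isoperimetry. ICML, 2023.

## Appendix A: Proofs

### A.1 Auxiliary results

In this subsection $\Lambda_k(f)\le\frac12$ and $m=2k$. Neurons with $u_j=0$ are absorbed into $c_0$. Call a function $\Theta(w,b)$ *even* if $\Theta(-w,-b)=\Theta(w,b)$. For such a function, scalar or vector-valued, put
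$$I(\Theta)=\tfrac12\sum_{j=1}^h c_j\|u_j\|\;\Theta\big(u_j/\|u_j\|,\ \theta_j/\|u_j\|\big).$$
Since $\phi(z)=(z+|z|)/2$, we can write $f(x)=\text{const}+\langle v_0,x\rangle+g(x)$ with $g(x)=I(|\langle w,x\rangle+b|)$.

**Lemma A.1.** *We have $\|v_0\|\le\frac12$ and $\mathrm{Lip}(g)\le1$. There is a random list $(a_j,w_j,b_j)_{j\le m}$, with $|a_j|\le1$ and $\|w_j\|=1$, such that for every even $\Theta$ the sum $\sum_ja_j\Theta(w_j,b_j)$ has mean $I(\Theta)$ and variance at most $\sup\|\Theta\|^2$.*

*Proof.* Far out along a generic line, the gradients of $g$ at the two ends are opposite. Hence $v_0$ is the average of two gradients of $f$, which gives the first two claims.

Merge the terms of $g$ that share a hyperplane. Across a generic point of the hyperplane of a merged term $a|\langle w,x\rangle+b|$, the gradient of $f$ jumps by $2aw$. So $|a|\le\mathrm{Lip}(f)$.

Keep the merged terms that contain one of the $k$ strongest neurons. The others have total absolute coefficient $\tau\le\tau_k$. Replace them by $k$ independent samples, drawn with probability $|a|/\tau$ and given coefficient $\mathrm{sign}(a)\tau/k$. This preserves the mean and gives variance at most $(\tau^2/k)\sup\|\Theta\|^2$. Both $\tau/k$ and $\tau^2/k$ are at most $1$. If $\tau=0$, no sampling is needed. Pad the list with zero coefficients. ∎

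Write $\beta_j(x)=\langle w_j,x\rangle+b_j$ and $J(x)=\sum_ja_j\,\mathrm{sign}(\beta_j(x))\,w_j$. By Lemma A.1, for almost every $x$,
$$\mathbb EJ(x)=\nabla g(x),\qquad \mathbb E\|J(x)\|^2\le2.\tag{1}$$

We use Mehler's formula in the following form. Let $Z,Z'$ be standard Gaussians with correlation $\rho$, let $u$ be bounded, and put $\bar u(\beta)=\mathbb Eu(\beta+sZ)$ with $s>0$. Then
$$\mathbb E\,u(\beta+sZ)\,u(\beta'+sZ')=\sum_{p\ge0}\frac{(\rho s^2)^p}{p!}\,\bar u^{(p)}(\beta)\,\bar u^{(p)}(\beta').\tag{2}$$

Let $e_0(\beta)=e^{-\beta^2/2}$ and $e_p=e_0^{(p)}/\sqrt{p!}$. Differentiating $e_0(\beta)=\mathbb Ee^{\mathrm i\beta Z}$ gives
$$e_p(\beta)=\pm\kappa_p\,\mathbb E\,\mathrm{trig}(\beta\chi_{p+1}),\qquad \kappa_p^2=\frac{(\mathbb E|Z|^p)^2}{p!}=\frac2\pi\int_0^{\pi/2}\cos^p\vartheta\,d\vartheta.\tag{3}$$
Here $\chi_{p+1}$ is a chi variable with $p+1$ degrees of freedom, trig is cosine for even $p$ and sine for odd $p$, and the sign depends only on $p$. In particular $|e_p|\le\kappa_p\le1$ and $\kappa_p^2\ge c/\sqrt{p+1}$.

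Fix $x\in\mathbb R^d$ and define
$$S_{p,q}(t)=\mathbb E\Big\|\sum_ja_j\,e_p(\beta_j(x)/t)\,w_j^{\otimes(q+2)}\Big\|^2 .$$

**Lemma A.2.** *For all $t>0$ and $p\ge0$,*
$$\sum_{q\in\{p+2,\,p+4,\dots\}}q^{-3/2}S_{p,q}(t)\le C(p+1)\log m .$$

*Proof.* Let $G\sim N(0,I_d)$. Expand $\mathbb E\|J(x+tG)\|^2$ over pairs of neurons and apply (2) with $u=\mathrm{sign}$ and $s=1$, so that $\bar u'=\sqrt{2/\pi}\,e_0$. The term of order $q+1$ is $2S_{q,q}(t)/(\pi(q+1))$, and the term of order zero is nonnegative. By (1),
$$\sum_{q\ge0}\frac{S_{q,q}(t)}{q+1}\le\pi\qquad\text{for every }t>0.\tag{4}$$

We pass from $S_{q,q}$ to $S_{p,q}$ by varying the scale. Let $q-p\ge2$ be even, and let $U\sim\mathrm{Beta}(\frac{p+1}2,\frac{q-p}2)$. For independent $U$ and $\chi_{q+1}$, the product $\sqrt U\chi_{q+1}$ has the law of $\chi_{p+1}$. So (3) gives $e_p(\beta)=\pm(\kappa_p/\kappa_q)\,\mathbb E\,e_q(\sqrt U\beta)$. By Jensen's inequality,
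$$S_{p,q}(t)\le\kappa_q^{-2}\,\mathbb E_U\,S_{q,q}(t/\sqrt U).$$

The density of $U$ at $u$ is $u^{(p-1)/2}$ times a nonincreasing function. Integrating over $[0,u]$ shows that it is at most $(p+1)/(2u)$. Put $u_0=m^{-8}$. Since $q^{-3/2}\kappa_q^{-2}\le C/(q+1)$, inequality (4) bounds the total contribution of the events $\{U>u_0\}$ by
$$C(p+1)\int_{u_0}^1\sum_q\frac{S_{q,q}(t/\sqrt u)}{q+1}\,\frac{du}u\le C(p+1)\log m .$$

On $\{U\le u_0\}$ we use $\kappa_q^{-2}S_{q,q}\le m^2$. The variable $U$ stochastically dominates $Z^2/(Z^2+\chi_q^2)$, with $Z$ and $\chi_q$ independent. Hence
$$\Pr(U\le u_0)\le\min\big(1,\sqrt{2qu_0}\big)\le(2qu_0)^{1/4}.$$
These events contribute at most $Cm^2u_0^{1/4}\sum_qq^{-5/4}\le C$. ∎

The function $P(z)=\frac12+\frac1\pi\arcsin z$ is a probability generating function. Write $P(z)^M=\sum_\ell\pi_{M,\ell}z^\ell$.

**Lemma A.3.** *For integers $M\ge2$ and $\ell\ge1$, we have $\pi_{M,\ell}\le2M\ell^{-3/2}$. Also $\sum_{0\le\ell\le M/4}\pi_{M,\ell}\le e^{-M/8}$.*

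*Proof.* The function $y=P^M$ satisfies
$$(1-z^2)y''-zy'=M(M-1)P^{M-2}/\pi^2,$$
and the right side has nonnegative coefficients. Thus $(\ell+2)^2\pi_{M,\ell+2}\ge\ell^2\pi_{M,\ell}$. Iterating and summing gives $\sum_{\ell'\ge\ell}\pi_{M,\ell'}\ge\ell\,\pi_{M,\ell}/2$. On the other hand, for $z=1-1/\ell$,
$$\tfrac12\sum_{\ell'\ge\ell}\pi_{M,\ell'}\le1-P(z)^M\le\frac M\pi\arccos z\le\frac{M}{2\sqrt\ell}.$$
This proves the first claim. Since $P(0)=\frac12$, the law $\pi_{M,\cdot}$ stochastically dominates $\mathrm{Bin}(M,\frac12)$, and Hoeffding's inequality gives the second. ∎

**The random tree.** Let $R=\lceil\log_2m\rceil$ and $M_r=2^r\lceil16\log m\rceil$. Draw independent standard Gaussian vectors $G_1,G_2,\dots$. Replace $(w_j,b_j)$ by its negative whenever $\langle w_j,G_1\rangle<0$; this changes no sum of an even function.

For $0\le r<R$, let $\mathcal P_r$ partition the $m$ neurons according to the signs of $\langle w_j,G_i\rangle$ for $i\le M_r$. Let $\mathcal P_R$ consist of singletons. These partitions are nested. Let $\delta_r$ be the largest distance $\|w_j-w_{j'}\|$ within a cell of $\mathcal P_r$. For each cell $B$, let $w_B$ be the direction of its first neuron. For $r\ge1$ and $B\in\mathcal P_r$, let $B^-\in\mathcal P_{r-1}$ be its parent.

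**Lemma A.4.** *For $0\le r\le R$ we have $\mathbb E\delta_r^2\le C4^{-r}$. Moreover, for all $x\in\mathbb R^d$, $t>0$ and $p\ge0$,*
$$\mathcal E_{p,r}:=\mathbb E\sum_{B\in\mathcal P_r}\Big(\sum_{j\in B}a_j\,e_p(\beta_j(x)/t)\Big)^2\le C\,e^{p/2}\,2^r\log^2m .$$

*Proof.* For $r=R$ we have $\delta_R=0$ and $\mathcal E_{p,R}\le m\le2^R$. So let $r<R$ and $M=M_r$.

Consider two neurons whose directions have inner product $z$ before reorientation. They share a cell exactly when their original sign patterns are equal or opposite. These events have probabilities $P(z)^M$ and $P(-z)^M$. Each probability equals $(1-\vartheta/\pi)^M$, where $\vartheta$ is the angle after reorientation on that event. A union bound gives $\Pr(\delta_r>2^{-r}u)\le m^{2-16u/\pi}$, which proves the first claim.

If $p>4\log m-2$, then $\mathcal E_{p,r}\le m^2\le e^{p/2+1}$ and we are done. Otherwise $p+2\le M/4$. The function $e_p$ has the parity of $p$. Averaging over the tree therefore weights each pair of neurons by $P(z)^M+(-1)^pP(-z)^M$, which gives
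$$\mathcal E_{p,r}=2\sum_{\ell\equiv p\ (\mathrm{mod}\ 2)}\pi_{M,\ell}\;\mathbb E\Big\|\sum_ja_j\,e_p(\beta_j(x)/t)\,w_j^{\otimes\ell}\Big\|^2 .$$
By Lemma A.3, the terms with $\ell\le p+2$ contribute at most $2m^2e^{-M/8}\le2$. By Lemmas A.2 and A.3 with $q=\ell-2$, the others contribute at most $CM(p+1)\log m$. ∎

### A.2 Main results

**Proof of Theorem 3.1.** By homogeneity, assume $\Lambda_k(f)\le\frac12$. Let $y$ be an even, $1$-Lipschitz function on the unit sphere with $|y|\le1$. Put $a(B)=\sum_{j\in B}a_j$. Telescoping along the tree gives
$$\sum_ja_jy(w_j)=\sum_{B\in\mathcal P_0}a(B)y(w_B)+\sum_{r=1}^R\sum_{B\in\mathcal P_r}a(B)\big(y(w_B)-y(w_{B^-})\big).$$
Lemma A.4, with $p=0$ and $t\to\infty$, gives $\mathbb E\sum_{B\in\mathcal P_r}a(B)^2\le C2^r\log^2m$. Each level has at most $m$ cells, and the increments of $y$ at level $r\geq1$ are at most $\delta_{r-1}$. By Cauchy–Schwarz, level $r$ contributes at most $C2^{-r/2}\sqrt m\log m$ in expectation. Summing and undoing the normalization,
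$$|I(y)|\le C\sqrt k\,\log(2k)\,\Lambda_k(f).\tag{5}$$

For (a), take
$$y(w)=\sum_{j:\,\nu_j>0}\mathrm{sign}(c_j)\,\phi\big(\tfrac\alpha2-\mathrm{dist}(w,\{\pm\hat u_j\})\big).$$
By the separation assumption, $y$ is $1$-Lipschitz and $I(y)=\alpha\|\nu\|_1/4$. Insert this and $\tau_k\le\epsilon\|\nu\|_1$ into (5).

For (b), take $y(w)=\mathbb E[Y|\langle w,X\rangle|]$ on $\mathbb R^d$. Its gradient is $\mathbb E[YX\,\mathrm{sign}\langle w,X\rangle]$ almost everywhere. So $y$ is $2\Gamma$-Lipschitz, and it is bounded by $2\Gamma$ on the sphere. Splitting along a generic hyperplane also gives $\|\mathbb E[YX]\|\le2\Gamma$. Now apply (5) to $\mathbb E[Yf(X)]=\langle v_0,\mathbb E[YX]\rangle+I(y)$, using $\|v_0\|\le\mathrm{Lip}(f)$. ∎

**Proof of Theorem 3.2.** Put $T=n^2$, so that $m/T\le2/n$, and put $c_*=\sqrt{2/\pi}$.

*Step 1: separating scales.* Split the identity
$$|\beta|=c_*\int_0^\infty\big(1-e_0(\beta/t)\big)\,dt$$
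at $t=1/T$ and $t=T$.

- The first part is at most $1/T$.
- The middle part is a constant minus $\mu(\beta):=c_*\int_{1/T}^Te_0(\beta/t)\,dt$. The function $\mu$ is even and $1$-Lipschitz.
- The last part has derivative $\mathbb E\,\mathrm{sign}(\beta+TZ)$ and second derivative between $0$ and $1/T$.

Let $\Psi(x)=\sum_ja_j\mu(\beta_j(x))$ and $v_1=\mathbb E\nabla g(TG)$, so that $\|v_1\|\le1$. Taylor expansion of the last part at $x=0$ gives, for $x\in\mathbb B$,
$$\mathbb E[\Psi(0)-\Psi(x)]=g(x)-g(0)-\langle v_1,x\rangle+O(m/T).\tag{6}$$
We take $v=v_0+v_1$. By (6) and the variance bound in Lemma A.1,
$$\mathbb E\big(\Psi(0)-\Psi(x)\big)^2\le C.\tag{7}$$

*Step 2: the sketch.* Let $\omega$ denote the random list together with its tree. Put $\Delta_B=w_B$ for $B\in\mathcal P_0$, and $\Delta_B=w_B-w_{B^-}$ at the other levels. Then $w_j$ is the sum of $\Delta_B$ over the $R+1$ cells containing $j$. Choose variances $s_r^2$ proportional to $3^{-r}$ with $\sum_{r=0}^Rs_r^2=\frac12$. Let $V=\int_{1/T}^Tt\,dt$ and $N=\lceil V\rceil\le2V$.

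Independently for each top cell $A\in\mathcal P_0$ and each $i\le N$, draw a scale $t_{A,i}$ with density $t/V$ on $[1/T,T]$. Then, for each level $r$ and each $B\in\mathcal P_r$ inside $A$, independently draw
$$z_{B,i}\sim N\big((\Delta_B,0)/t_{A,i},\ s_r^2I_{d+1}\big).$$
Let $\bar z_{j,i}$ be the sum of $z_{B,i}$ over the cells containing $j$. With $\tilde x=(x,\sqrt{1-\|x\|^2})$ and $\psi(u)=\sqrt2\,e^{-u^2}$, define
$$F(x)=\frac{c_*V}{N}\sum_{A\in\mathcal P_0}\sum_{i=1}^N\frac1{t_{A,i}}\sum_{j\in A}a_j\,\psi\Big(\langle\bar z_{j,i},\tilde x\rangle+\frac{b_j}{t_{A,i}}\Big).$$
Given $t_{A,i}=t$, the argument of $\psi$ is $\beta_j(x)/t+\xi_j$ with $\xi_j\sim N(0,\frac12)$. Since $\mathbb E\psi(\beta+\xi_j)=e_0(\beta)$, we get $\mathbb E[F(x)\mid\omega]=\Psi(x)$.

*Step 3: variance.* Given $\omega$, the terms indexed by $(A,i)$ are independent. Hence
$$\mathbb E\,\mathrm{Var}(F(x)\mid\omega)\le\int_{1/T}^T\mathbb E\sum_{A\in\mathcal P_0}\Big(\sum_{j\in A}a_j\,\psi\big(\beta_j(x)/t+\xi_j\big)\Big)^2\,\frac{dt}t .$$
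If $r$ is the last level at which $j$ and $j'$ share a cell, then $\xi_j$ and $\xi_{j'}$ have correlation $\rho_r=2(s_0^2+\dots+s_r^2)$. Apply (2) and telescope $\rho_r^p$ over the levels. The expectation in the integrand equals
$$\sum_{p\ge0}2^{-p}\Big(\rho_0^p\,\mathcal E_{p,0}+\sum_{r=1}^R(\rho_r^p-\rho_{r-1}^p)\,\mathcal E_{p,r}\Big).$$
We have $\rho_r^p-\rho_{r-1}^p\le Cp\,3^{-r}$. By Lemma A.4, the display is at most $C\log^2m$, because $e^{1/2}/2<1$ and $2/3<1$. Together with (7), this gives
$$\mathbb E\big(F(0)-F(x)\big)^2\le C\log^3n .$$

*Step 4: rounding the scalars.* For each neuron with $|b_j|>T^2$, replace $a_j$ and $b_j$ by $0$ in the formula for $F$. Such a neuron has $|\beta_j(x)|/t\ge T/2$, and $(\mathbb E\psi(\beta+\xi_j)^2)^{1/2}\le\sqrt2\,e^{-\beta^2/3}$. So $F(x)$ changes in $L^2$ by at most $CmT^3e^{-T^2/12}\le Cm/T$.

Next round every $a_j$ and $b_j$ to a multiple of $T^{-5}$. The partial derivatives of $F(x)$ in these scalars are at most $CT^4$, so $F(x)$ changes by at most $Cm/T$.

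Call the result $\tilde F$, and let $Q$ be the law of $H(x)=\tilde F(0)-\tilde F(x)$. By (6) and Step 3, $Q$ satisfies both moment bounds.

*Step 5: information.* The function $H$ is determined by discrete data (the rounded scalars and the nested partitions), the scales $t_{A,i}$, and the vectors $z_{B,i}$.

To specify the partitions, order the neurons so that all cells are intervals, and record the level at which each consecutive pair separates. So the discrete data lie in a fixed set of size at most $(CT^{12})^m\,m!\,(R+1)^m\le e^{Cm\log n}$.

Define $\Pi$ by drawing the discrete data uniformly from this set, the scales as in Step 2, and each $z_{B,i}$ from $N(0,s_r^2I_{d+1})$. This distribution does not depend on $f$. We have $\mathbb E\,t_{A,i}^{-2}=2\log T/V$. Lemma A.4 gives $\mathbb E\sum_{B\in\mathcal P_r}\|\Delta_B\|^2\le Cm4^{-r}$. By data processing, convexity in $\omega$ and the chain rule for relative entropy,
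$$\mathrm{KL}(Q\|\Pi)\le Cm\log n+N\,\frac{2\log T}V\sum_{r=0}^R\frac{Cm4^{-r}}{2s_r^2}\le Ck\log n.\qquad∎$$

**Proof of Theorem 3.3.** Fix $k$ and take $\Pi$ from Theorem 3.2. Put $K=k\log n+\log(2n/\eta)$ and $\lambda=\sqrt{K/(n\log^3n)}$, and let
$$W(H)=\lambda\sum_i\zeta_iH(x_i)-\frac{\lambda^2}2\sum_iH(x_i)^2 .$$
Hoeffding's lemma gives $\mathbb E_\zeta\mathbb E_\Pi e^{W}\le1$. So with probability at least $1-\eta/(2n)$ we have $\mathbb E_\Pi e^W\le2n/\eta$.

On this event, apply the change-of-measure inequality $\mathbb E_QW\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^W$. For every $Q$ supplied by Theorem 3.2, it gives
$$\sum_i\zeta_i\,\mathbb E_QH(x_i)\le CK/\lambda+C\lambda n\log^3n\le C\sqrt{Kn\log^3n}.$$

The bias of the sketch adds at most $C$. For the linear term, note that $\mathbb E\|\sum_i\zeta_ix_i\|\le\sqrt n$. By the bounded differences inequality, $\|\sum_i\zeta_ix_i\|\le C\sqrt{n\log(2/\eta)}$ with probability at least $1-\eta/2$.

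Take a union bound over $k\le n$, and use $K\le C(k+\log(2/\eta))\log n$. This bounds the left side of the theorem uniformly over networks with $\Lambda_k(f)\le\frac12$. The general case follows by scaling $f$. ∎

**Proof of Corollary 3.4.** Put $\zeta_i=y_i-\mathbb Ey_i$ and $\rho=C\sqrt{\log(2/\eta)/n}$. By Hoeffding's inequality, with probability at least $1-\eta/2$, the averages of $\zeta_i$, of $\zeta_i\mathbb Ey_i$ and of $\zeta_i^2-\mathrm{Var}(y_i)$ are each at most $\rho$ in absolute value.

The training error is at most $1$, so $|f(x_i)|\le2$ for some $i$. Hence $|f(0)|\le2+\mathrm{Lip}(f)$. Averaging the inequality $(f(x_i)-y_i)^2\ge\zeta_i^2-2\zeta_i(f(x_i)-\mathbb Ey_i)$ now gives
$$\gamma\le7\rho+2\rho\,\mathrm{Lip}(f)+\frac2n\sum_i\zeta_i\big(f(x_i)-f(0)\big).$$
The assumption on $n$ makes $7\rho\le\gamma/2$. Apply Theorem 3.3 with failure probability $\eta/2$ and rearrange. ∎

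### A.3 The examples

**Proof of Proposition 4.1.** Choose a power of two $M$ with $k/8<M\le k/4$, and an $M\times M$ Hadamard matrix $\mathsf H$. Split the indices into $M$ groups of size at most $\lceil n/M\rceil$. Let $A_\pm x\in\mathbb R^M$ record, for each group, the sum of $\langle x_i,x\rangle$ over its indices with label $\pm1$. Set
$$f(x)=\frac{\|\mathsf HA_+x\|_1-\|\mathsf HA_-x\|_1}M .$$
This network fits the labels exactly. It uses $4M$ neurons, each of strength at most $\sqrt n/M$. Since $\|\mathsf Hz\|_1\le M\|z\|$, we have $\mathrm{Lip}(f)\le\sqrt{2\lceil n/M\rceil}\le5\sqrt{n/k}$. ∎

**Proof of Proposition 4.2.** Write the input as $z=(x,x')\in\mathbb R^D\times\mathbb R^D$.

(a) Let $S=\sum_ax_a$, and take
$$f(z)=\sqrt2\sum_a\phi\Big(\sum_by_{ab}x'_b+3x_a-S\Big)-2\sqrt2\,\phi(S).$$
At $x_{ab}$, only the $a$-th summand is nonzero. It contributes $y_{ab}+2$, and the last term contributes $-2$.

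(b) Let $(X,Y)$ be uniform on the table, and let $w=(u,u')$. Order the columns by decreasing $u'_b$. For each $a$, the set $\{b:u_a+u'_b>0\}$ is then an initial segment, and so a disjoint union of at most $1+\log_2D$ dyadic blocks. By Cauchy–Schwarz and orthogonality of the columns,
$$\sum_a\Big(\sum_{b:\,u_a+u'_b>0}y_{ab}\Big)^2\le(1+\log_2D)\sum_{B\text{ dyadic}}D|B|=(1+\log_2D)^2D^2 .$$
The same holds with rows and columns exchanged. Hence $\Gamma\le(1+\log_2D)/D$, and Theorem 3.1(b) gives the claim.

(c) The function $g(z)=8\sum_{a,b}y_{ab}\,x_a^2\,(x'_b)^2/\|z\|^3$ is $C$-Lipschitz and equals $2y_{ab}$ at $x_{ab}$. On the sphere it is an even polynomial. The cosine transform is invertible on even spherical harmonics (Groemer, 1996), so $g(z)=\mathbb E[\varrho(w)|\langle w,z\rangle|]$ for some polynomial $\varrho$, with $w$ uniform on the sphere.

Replace this expectation by an empirical average. By the uniform law of large numbers over halfspaces, the gradients converge uniformly. A sufficiently wide average therefore has the required properties.

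For the deep network, Kashin's theorem (1977) gives a $4D\times2D$ matrix $A$ with $\|z\|\le\|Az\|_1\le K_0\|z\|$, where $K_0$ is an absolute constant. The first hidden layer computes $\phi(\pm Az)$ and $\phi(\pm z)$. The second computes
$$(s,s')=\phi\Big(z-\frac{\|Az\|_1}{4K_0}\,\mathbf 1\Big).$$
Each coordinate of $(s,s')$ is $\frac54$-Lipschitz, and at most $16K_0^2$ coordinates are nonzero at any input. The third hidden layer and the output compute
$$f(z)=3\sum_a\Big[\phi\Big(s_a-\sum_{b:\,y_{ab}=-1}s'_b\Big)-\phi\Big(s_a-\sum_{b:\,y_{ab}=1}s'_b\Big)\Big].$$
The $a$-th summand vanishes when $s_a=0$. So on each linear piece only boundedly many terms contribute to the gradient, and $\mathrm{Lip}(f)\le C$. At $x_{ab}$ the only nonzero coordinates are $s_a=s'_b\in[2^{-1/2}-\frac14,\,2^{-1/2}]$. Therefore $y_{ab}f(x_{ab})=3s_a\in[1,3]$. ∎
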